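# On Outcome Models Whose Fit Rules Out Confounding Bias under Generic Treatment Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical model may fit the treated units perfectly and still misrepresent the effect of treatment. We ask what such a fit implies when the noise in the treatment decision is not fine-tuned. The treatment is binary. It is taken when a bounded index of arbitrary observed and hidden causes exceeds an independent noise term with a real-analytic distribution function. We prove that, for almost every location and scale of the noise, any prespecified system of analytic equations that holds among the treated also holds under intervention. Moreover, the line from the interventional distribution to the observed one is tangent to the model. In this setting:

1. a correctly specified linear or logistic outcome regression has no confounding bias unless the propensity score has an explicit special form, and no instrument is needed;

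2. Pearl's IV-sensitivity diagnostic and an overidentified proxy formula are valid under observable relevance conditions, with no exclusion restriction assumed;

3. for quadratic equations, tangency is all that can be inferred;

4. for bounded outcomes, linear restrictions and a nondegenerate propensity score, small misfit implies small bias, uniformly over hidden structures, for most noise parameters in any compact range.

## 1 INTRODUCTION

Goodness of fit and absence of confounding are ordinarily treated as unrelated matters. The first can be checked against data, while the second must be argued from subject knowledge. Every observed distribution, however simple, can be produced by a confounded process.

Pearl (2010) pointed to a possible exception. After analyzing how adjustment for an instrumental variable (IV) amplifies confounding bias, he proposed reading the effect in reverse: an association that is insensitive to the instrument is probably unconfounded. He attributed failures of this diagnostic to fine tuning, and asked whether the degree of sensitivity measures the degree of bias in nonlinear models. He also argued that it is safer to model the outcome than the treatment. Amplification itself was later established for a wide class of monotone models by Ding, VanderWeele and Robins (2017). Our subject is the diagnostic.

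The independence on which it rests has been used to test unconfoundedness (de Luna and Johansson, 2014) and, under faithfulness, to establish it (Cooper, 1997; Entner et al., 2013; Huber and Kueck, 2022). Faithfulness is in turn defended by showing that its violations are atypical (Spirtes et al., 1993; Meek, 1995; Boeken et al., 2024). That defense has three limitations.

First, it concerns conditional independence only. It does not say what follows when a regression turns out to be linear, additive or logistic. Heckman (1979) showed that hidden selection bends a regression, but he assumed normal errors and a linear *causal* regression. Schultheiss and Bühlmann (2024) connect fit with causal validity within additive-noise models.

Second, it varies all mechanisms at once, and so offers no assurance about a system whose mechanisms have special structure. Section 5 gives an additive treatment equation with a valid instrument for which the diagnostic fails on an open set of parameters.

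Third, it concerns exact independence. Near-independence is compatible with large bias (Robins et al., 2003), and near-violations of faithfulness can be common (Uhler et al., 2013). Existing remedies for this diagnostic bound the violations by assumption (Silva and Evans, 2016) or place a prior on a linear Gaussian model (Bucur et al., 2017).

We address all three by holding the whole causal system fixed and varying just two numbers, the location and scale of the treatment noise. We derive a tangency law that covers all analytic restrictions at once (Section 2) and explain it (Section 3). We then apply it to instruments, regressions and proxies (Section 4), examine its sharpness (Section 5), and extend it to imperfect fit (Section 6). Section 7 shows that the law fails for continuous treatments, although Pearl's diagnostic survives there. Throughout, bias refers to identification and not to sampling error.

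## 2 ANALYSIS

Let $U$ collect everything about a unit that is fixed before treatment, apart from the treatment noise. Its dimension and distribution are arbitrary. The observed covariates $W$ and the potential outcomes $Y_0,Y_1$ are functions of $U$, and $Y=Y_X$. Treatment is determined by

$$X=\mathbf 1\{\epsilon\le \alpha+\beta g(U)\}. \tag{1}$$

Through Section 6 we assume that $g$ is bounded, that $\epsilon$ is independent of $U$, and that the distribution function $F$ of $\epsilon$ is real-analytic on $\mathbb R$. Such an $F$ is strictly increasing, with $0<F<1$. The logit, probit, complementary log-log and Cauchy links all qualify. The investigator need not know $F$ or $g$.

We call the joint law of $(W,Y_0,Y_1,g)$ the *structure*. The pair $(\alpha,\beta)$ sets the location and scale of the noise relative to the index.

Put $V=(W,Y_1)$ and $\pi=\Pr(X=1)$. We compare two distributions:

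$$Q=\text{law of }V,\qquad P=\text{law of }V\text{ given }X=1 .$$

$P$ is observed. $Q$ is the law of $(W,Y)$ under $do(X=1)$, and does not depend on $(\alpha,\beta)$. They are related by

$$\pi\,\frac{dP}{dQ}=r_{\alpha,\beta}:=E[F(\alpha+\beta g)\mid V]. \tag{2}$$

All results apply equally to the control arm, with $1-F(-t)$ in place of $F(t)$.

A *model* is a family of equations $\Phi=0$ on the law of $V$, where each $\Phi$ takes values in a Banach space. The family may be infinite, but it must not depend on $(\alpha,\beta)$. Write $\Phi(r)$ for the value of $\Phi$ at the law whose $Q$-density is proportional to $r$.

We call the model *regular* if each map $r\mapsto\Phi(r)$ is real-analytic on the open set $\{r\in L^\infty(Q):\operatorname{ess\,inf} r>0\}$. That is, it is locally a convergent series of bounded multilinear forms. Polynomial equations in finitely many moments that exist under $Q$ are regular, and so are the regression models of Section 4. Finally, let

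$$\Phi'(Q;P)=\frac{d}{d\tau}\,\Phi\big(Q+\tau(P-Q)\big)\Big|_{\tau=0}.$$

**Theorem 1 (tangency law).** *Fix $F$, a structure and a regular model. Either $P$ satisfies the model only on a Lebesgue-null set of $(\alpha,\beta)$, or, for every $(\alpha,\beta)$ and every equation of the model,*

$$\Phi(P)=0,\qquad \Phi(Q)=0,\qquad \Phi'(Q;P)=0. \tag{3}$$

Thus, for almost every $(\alpha,\beta)$, if $P$ lies in the model then so does $Q$, and $P$ lies in the tangent space at $Q$. We call the fit *stable* in the second alternative. Countably many models can be entertained together, since the union of their exceptional sets is still null.

The proof rests on the fact that no analytic distribution function satisfies a certain kind of differential equation. For $n\ge1$ put

$$\varphi_n=\frac{F^{(n)}}{n!\,F}.$$

Let $\mathcal D_n$ be the linear span of the products $\varphi_{i_1}\cdots\varphi_{i_k}$ with $k\ge2$ and $i_1+\dots+i_k=n$.

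**Lemma 1.** *For every real-analytic distribution function and every $n\ge1$, we have $\varphi_n\notin\mathcal D_n$.*

*Proof.* For $n=1$ this says that $F$ is not constant. For $n\ge2$ we use a doubling argument of the kind found in Poláčik, Quittner and Souplet (2007). Suppose $\varphi_n\in\mathcal D_n$, and put

$$\Lambda(t)=\max_{1\le i<n}|F^{(i)}(t)|^{1/i}.$$

Then, for some constant $K>0$,

$$|F^{(n)}|\le K\Lambda^n\quad\text{wherever }F\ge\tfrac12. \tag{4}$$

Expand $1-F$ by Taylor's theorem on $[t,t+h]$. The coefficients of a polynomial of degree less than $n$ are bounded by a constant times its supremum on $[0,1]$. Hence there is $C=C(n)$ such that

$$h^i|F^{(i)}(t)|\le C\Big(1-F(t)+h^n\max_{[t,t+h]}|F^{(n)}|\Big),\qquad 1\le i<n. \tag{5}$$

Choose $\tau\in(0,1)$ with $2^nCK\tau\le\frac13$. Then choose $t_0$ with $F(t_0)\ge\frac12$ and $C(1-F(t_0))\le\tau^{n-1}/3$.

Take any $t\ge t_0$ with $\Lambda(t)>0$. Such a point exists because $F$ is strictly increasing. Put $h=\tau/\Lambda(t)$. If $\Lambda\le2\Lambda(t)$ on $[t,t+h]$, then (4) and (5), with the index $i$ that attains $\Lambda(t)$, give

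$$\tau^{n-1}\le\tau^i\le\tfrac13\tau^{n-1}+2^nCK\tau^n\le\tfrac23\tau^{n-1},$$

which is impossible. So some $t'\in[t,t+\tau/\Lambda(t)]$ has $\Lambda(t')>2\Lambda(t)$.

Repeating this step gives a sequence along which $\Lambda\to\infty$, while the step lengths sum to at most $2\tau/\Lambda(t)$. This contradicts the continuity of $\Lambda$. ∎

*Proof of Theorem 1.* Since $g$ is bounded and $F$ extends holomorphically near every compact interval, the map $(\alpha,\beta)\mapsto r_{\alpha,\beta}$ is real-analytic into $L^\infty(Q)$. Therefore $\Phi(r_{\alpha,\beta})$ is real-analytic on $\mathbb R^2$. If the model holds on a set of positive measure, each such function vanishes identically. Setting $\beta=0$ gives $\Phi(Q)=0$.

Let $L$ be the derivative of $r\mapsto\Phi(r)$ at $r=1$. Rescaling $r$ does not change $\Phi(r)$, so $L1=0$, and (2) gives

$$\pi\,\Phi'(Q;P)=Lr_{\alpha,\beta}. \tag{6}$$

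Put $g_n=E[g^n\mid V]$. For small $\beta$,

$$r_{\alpha,\beta}/F(\alpha)=1+\sum_{n\ge1}\varphi_n(\alpha)\,g_n\,\beta^n .$$

Substitute this into the power series of $\Phi$ at $1$, whose coefficients do not depend on $\alpha$. For any continuous linear functional $u$ we obtain, as an identity in $\alpha$,

$$\frac1{n!}\,\partial_\beta^n\,u\Phi(r_{\alpha,\beta})\Big|_{\beta=0}=(uLg_n)\,\varphi_n+\text{an element of }\mathcal D_n. \tag{7}$$

The left side is zero, so Lemma 1 forces $uLg_n=0$. Hence $L$ annihilates $E[q(g)\mid V]$ for every polynomial $q$. Approximating $x\mapsto F(\alpha+\beta x)$ uniformly by polynomials on the range of $g$ gives $Lr_{\alpha,\beta}=0$. Equation (6) completes the proof. ∎

## 3 INTUITION

Consider Pearl's linear model with an imperfect instrument:

$$X=c_3Z+c_1U+\epsilon,\qquad E(Y\mid X,Z,U)=c_0X+c_4Z+c_2U.$$

Here $Z$, $U$ and $\epsilon$ are independent centered normal variables with variances $1$, $1$ and $\sigma^2$. In the regression of $Y$ on $X$ and $Z$, the coefficient of $X$ has bias

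$$B_z=\frac{c_1c_2}{c_1^2+\sigma^2},$$

and the coefficient of $Z$ is $c_4-c_3B_z$.

The noise $\epsilon$ is itself an instrument, though an unobserved one. Reducing its variance amplifies $B_z$ and leaves $c_4$ alone. Unless $c_3B_z=0$, the two terms can therefore cancel at no more than one value of $\sigma$. A pattern that persists as the noise varies cannot be due to such a cancellation.

In Eq. (1), letting $\beta\to0$ turns the study into a randomized trial. A stable fit continues analytically to that trial, which explains $\Phi(Q)=0$.

This alone does not remove the bias, because $P$ and $Q$ might be different members of the model. The additional information comes from $\alpha\to\infty$, where nearly everyone is treated. There $P$ is close to $Q$, and Lemma 1 says that the nonlinear terms of $\Phi$ are too small to cancel the linear one. The argument resembles identification at infinity (Chamberlain, 1986), but the limit is taken only in the proof. No unit in the actual study needs a propensity score near one.

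## 4 MODELS THAT VALIDATE THEMSELVES

Define the propensity score, the observed regression, the causal regression and the bias:

$$e=\Pr(X=1\mid W),\quad \mu=E(Y\mid X=1,W),\quad m=E(Y_1\mid W),\quad b=\mu-m .$$

Let $H$ be a closed subspace of $L^2(W)$, such as the affine functions, the additive functions, or the functions of some of the covariates.

**Corollary 1 (linear restrictions).** *Let $EY_1^2<\infty$. For almost every $(\alpha,\beta)$, if $\mu\in H$ then*

$$m\in H,\qquad b\in H,\qquad eb\in H. \tag{8}$$

*In particular $b=0$, unless some nonzero $v\in H$ has $ev\in H$.*

*Proof.* Let $\Pi$ project onto $H^\perp$, and take

$$\Phi(r)=\Pi\mu_r,\qquad \mu_r=\frac{E(Y_1r\mid W)}{E(r\mid W)}.$$

The numerator is a bounded linear map into $L^2$, and the reciprocal of the denominator is analytic into $L^\infty$. So $\Phi$ is regular, with $Lr=\Pi\operatorname{Cov}(Y_1,r\mid W)$. Since $\mu_1=m$ and $\operatorname{Cov}(Y_1,r_{\alpha,\beta}\mid W)=eb$, Theorem 1 gives (8). ∎

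Both the premise and the exception are properties of the observed distribution. Nothing was assumed about the shape of $m$.

Pearl's diagnostic is the case $W=(S,Z)$ and $H=L^2(S)$, in which the regression is insensitive to $Z$ given $S$. By (8), $b$ and $eb$ are both functions of $S$. Hence $b=0$ wherever $\operatorname{Var}(e\mid S)>0$, that is, in every stratum where $Z$ predicts treatment. The validity of $Z$ as an instrument, in the sense that $E(Y_1\mid S,Z)$ is free of $Z$, is part of the conclusion.

The exclusion of a variable is, however, only one restriction among many. Functional form can do the same work.

**Corollary 2 (linear and logistic regression).** *Let $W\in\mathbb R^p$ and $Y_1$ be square-integrable. The following hold for almost every $(\alpha,\beta)$.*

*(a) If $\mu$ is affine in $W$, then $b=0$, unless $e\Delta$ is affine for some affine $\Delta$ that is not almost surely zero.*

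*(b) If $0\le Y_1\le1$ and $\operatorname{logit}\mu$ is affine, then $b=0$, unless there are affine functions $l$ and $v$, with $\operatorname{expit} l\neq\mu$, such that*

$$e\,(\mu-\operatorname{expit} l)=v\,\operatorname{expit}'(l). \tag{9}$$

*If $W$ has an everywhere positive density, the exception in (a) requires $e$ to be constant. The exception in (b) then requires $e$ and $\mu$ to be functions of one and the same linear combination of $W$.*

*Proof.* Take $H$ to be the affine functions. Part (a) is Corollary 1.

For (b), we may suppose that the model holds at some $(\alpha,\beta)$. Then $0<m<1$, and

$$\operatorname{logit}\mu_r=\operatorname{logit}m+\log\frac{E(Y_1r\mid W)}{m}-\log\frac{E((1-Y_1)r\mid W)}{1-m}.$$

The last two terms are analytic into $L^\infty$. It follows that $\operatorname{logit}m\in L^2$ and that $\Phi(r)=\Pi\operatorname{logit}\mu_r$ is regular. By Theorem 1, both $l=\operatorname{logit}m$ and $v=eb/(m(1-m))$ are affine. This is (9).

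Now let $W$ have a positive density. In (a), the affine function $e\Delta$ is dominated by $|\Delta|$, so it is a constant multiple of $\Delta$.

In (b), put $\Delta=\operatorname{logit}\mu-l$. By (9), $v$ has the sign of $\Delta$. If $\Delta$ is constant, so is $v$, and then $e$ and $\mu$ are functions of $l$. Otherwise $v=c\Delta$ with $c>0$, and (9) gives $c|\Delta|\operatorname{expit}'(l)\le1$ everywhere. So $\Delta$ is bounded, and hence constant, on each level set of $l$. Again $e$ and $\mu$ are functions of $l$. ∎

The exception in (b) does occur. If $Y_1$ is binary and $g=Y_1$, confounding shifts only the intercept of a logistic regression. This is the familiar invariance behind case-control studies (Prentice and Pyke, 1979).

The law can also validate a correction for confounding that is present. Let $\psi(W)\in\mathbb R^k$ and $\chi(W)\in\mathbb R^d$, with $\psi\chi^\top$ and $\psi Y_1$ integrable. Put $A_x=E(\psi\chi^\top\mid X=x)$.

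**Corollary 3 (proxies).** *For almost every $(\alpha,\beta)$ the following holds. If the matrix $[A_0\ A_1]$ has rank $2d$, then*

$$E[\psi\,(Y-\chi^\top\gamma)\mid X=1]=0\quad\Longrightarrow\quad E[\psi\,(Y_1-\chi^\top\gamma)]=0 .$$

*Proof.* Take as the model the vanishing of all minors of order $d+1$ of $M=E[\psi\,(\chi^\top,Y_1)]$. The premise places $P$ in this model, so (3) applies. The first $d$ columns of $M_Q$ form the matrix $A=\pi A_1+(1-\pi)A_0$, which has rank $d$. Therefore $E(\psi Y_1)=A\gamma_*$ for some $\gamma_*$.

Let $B$ be a left inverse of $A$, and let $\lambda^\top A=0$. By the Cauchy–Binet formula, the determinant of $\begin{pmatrix}B\\ \lambda^\top\end{pmatrix}M$ is a linear combination of the minors. Its derivative at $M_Q$ in the direction $M_P-M_Q$ equals $\lambda^\top A_1(\gamma-\gamma_*)$, and this vanishes by tangency. Thus $A_1(\gamma-\gamma_*)$ lies in the column space of $A$. The rank condition now gives $\gamma=\gamma_*$. ∎

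Let $\psi$ and $\chi$ be the indicators of the levels of two discrete proxies. The conclusion then gives $EY_1=E(\chi)^\top\gamma$, which is the formula of Miao, Geng and Tchetgen Tchetgen (2018). Their derivation assumes exclusion and rank conditions that involve the hidden confounder. Here those conditions are replaced by generic noise and two observable conditions, at the price that one proxy needs at least twice as many levels as the other.

## 5 THE LIMITS OF TANGENCY

We next ask whether a stable fit implies more than (3). Call a model *quadratic* if each $\Phi$ is a polynomial of degree at most two along every segment of laws. Conditional independence among discrete variables is of this kind.

**Theorem 2 (completeness).** *Let $Q$, $P$ and $\pi$ satisfy $\eta\le\pi\,dP/dQ\le1-\eta$ for some $\eta\in(0,\frac12)$. Suppose that a regular model contains the whole segment from $Q$ to $P$. For a quadratic model this is equivalent to (3).*

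*Then, for every analytic $F$ and every $(\alpha_0,\beta_0)$ with $\beta_0\ne0$, some structure has interventional law $Q$, fits the model stably, and produces $P$ and $\pi$ at $(\alpha_0,\beta_0)$.*

*Proof.* A quadratic with a double root at $0$ and a root at $1$ vanishes identically. This gives the equivalence.

Put $p=\pi\,dP/dQ$ and draw $V$ from $Q$. Let $g$ take the two values at which $F(\alpha_0+\beta_0g)$ equals $\eta$ and $1-\eta$, the second with conditional probability $(p(V)-\eta)/(1-2\eta)$. Then $r_{\alpha_0,\beta_0}=p$.

Every $r_{\alpha,\beta}$ is an affine function of $p$ and is bounded away from zero. The corresponding law therefore lies on the line through $Q$ and $P$, within the interval on which $\Phi$ is analytic. Since $\Phi$ vanishes on the segment, it vanishes on that whole interval. ∎

For quadratic models, then, the tangent pairs are exactly those that a stable fit can produce. Three examples mark the other boundaries of Theorem 1.

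**The order of contact cannot be raised.** Let $F$ be logistic and let $V=g$ be uniform on $\{0,1,2,3\}$. Write $P_i$ for the probabilities under $P$, and $s_i=1/P_i$. Since $s_i$ is proportional to $1+\exp(-\alpha-\beta i)$, the equation

$$\Phi=(s_1-s_0)(s_3-s_2)-(s_2-s_1)^2=0$$

holds stably. Along $Q+\tau(P-Q)$, the coefficient of $\tau^2$ in $\Phi$ is

$$256\big[(P_1-P_0)(P_3-P_2)-(P_2-P_1)^2\big]=256\,(P_2-P_1)^2\Big(\frac{P_0P_3}{P_1P_2}-1\Big).$$

This is negative for $\beta\neq0$, because $F$ is strictly log-concave.

**Smoothness cannot replace analyticity.** Let $F(t)=\frac12\exp t$ for $t\le-1$. This holds for the Laplace law and for infinitely differentiable modifications of it. Let $Z$ and $Y_1$ be independent fair coins, with $Y_0=0$ and $g=Z+Y_1$.

On the open set $\alpha+2|\beta|<-1$, $\beta\ne0$, the treatment probability factors into a function of $Z$ and a function of $Y_1$. So $Y$ is independent of $Z$ given $X$, and $Z$ is a valid and relevant instrument. Yet $b=\operatorname{expit}\beta-\frac12\ne0$.

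**A generic intercept is not enough.** Let $F$ be logistic, $\beta=1$, and $W=Z\in\{3,4\}$. Given $Z=z$, let $g=0$ and $Y_1=1$ with probability $1/(z-1)$. Otherwise let $g=-\log z$, and let $Y_1$ be Bernoulli with mean $(z-3)/(2z-4)$. With $x=\exp\alpha$, direct computation gives

$$e=\frac{x(x+2)}{(x+1)(x+z)},\qquad m=\frac12,\qquad \mu=\frac12+\frac1{2(x+2)}.$$

For every $\alpha$, the regression is insensitive to a relevant instrument and is biased.

## 6 THE PRICE OF IMPERFECT FIT

To answer Pearl's question about degrees of sensitivity, we need a bound that does not deteriorate as the hidden structure grows. In the spirit of smoothed analysis (Spielman and Teng, 2004), we allow the worst structure and discard a small set of noise parameters.

Normalize $|g|\le1$. Let $R$ be a compact rectangle of values $(\alpha,\beta)$, enlarged if necessary so that its interior meets the axis $\beta=0$. Let $\eta>0$ be the minimum of $F(\alpha+\beta x)$ over $R$ and $|x|\le1$.

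Call a regular $\Phi$ *$\rho$-bounded* if it extends holomorphically, with norm at most one, to all complex $r$ within $L^\infty$-distance $\rho$ of the real functions with values in $[\eta,1]$.

**Theorem 3 (uniform stability).** *For every $F$, $R$, $\rho>0$ and $\delta>0$ there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, that has the following property. For every structure with $|g|\le 1$ and every $\rho$-bounded $\Phi$,*

$$\max\{\|\Phi(Q)\|,\ \pi\|\Phi'(Q;P)\|\}\le\omega(\|\Phi(P)\|)$$

*for all $(\alpha,\beta)\in R$ outside a set of area at most $\delta$.*

*Proof.* Put $T=\max\{\|\Phi(1)\|,\sup_R\|Lr_{\alpha,\beta}\|\}$. Cauchy's estimate gives $\|L\|\le1/\rho$, so $T$ is uniformly bounded. Define $\omega(t)$ as the supremum of $T$ over all structures and all $\rho$-bounded $\Phi$ for which $\|\Phi(P)\|\le t$ on a subset of $R$ of area at least $\delta$. An empty supremum is zero.

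For a given structure, whenever $\omega(t)<T$ the set $\{\|\Phi(P)\|\le t\}$ has area less than $\delta$. These sets are nested, so their union has area at most $\delta$. The asserted inequality holds outside that union. It remains to show that $\omega(t)\to0$.

Suppose not. Then there are $\xi>0$ and a sequence of structures and maps $\Phi_j$ with $T_j>\xi$, such that $\|\Phi_j(P)\|\le1/j$ on sets $E_j\subset R$ of area at least $\delta$. Choose functionals $u_j$ of norm one and points $\theta_j\in R$ with

$$\max\{|u_j\Phi_j(1)|,\ |u_jL_jr_{\theta_j}|\}>\xi. \tag{10}$$

Here and below, $r$ and $g_n$ refer to the $j$th structure.

The functions $f_j(\alpha,\beta)=u_j\Phi_j(r_{\alpha,\beta})$ are holomorphic and bounded by one on a convex complex neighborhood of $R$ that does not depend on $j$. By Montel's theorem we may assume that they converge locally uniformly. The limit vanishes on $\limsup E_j$, which has positive area, so it vanishes identically. Thus $f_j\to0$ together with all derivatives. In particular $u_j\Phi_j(1)=f_j(\alpha,0)\to0$.

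By Lemma 1 and analyticity, $\varphi_n$ has positive uniform distance from the finite-dimensional space $\mathcal D_n$ on the $\alpha$-side of $R$. Equation (7) therefore gives $u_jL_jg_n\to0$ for each $n$.

Pass to a subsequence with $\theta_j\to(\alpha_*,\beta_*)$, and approximate $F(\alpha_*+\beta_*x)$ by polynomials on $[-1,1]$. Since $\|u_jL_j\|\le1/\rho$, we obtain $u_jL_jr_{\theta_j}\to0$. This contradicts (10). ∎

The proof gives no rate for $\omega$. For symmetric noise, which includes logit and probit, a different argument gives a power rate and needs only the scale to be generic. Set $\alpha=0$, absorbing any intercept into $g$. Let $\bar P$ be the unobserved law of $(W,Y_1)$ among the *untreated*.

**Theorem 4 (symmetric noise).** *Let $F(-t)=1-F(t)$ and $\alpha=0$. Either the values of $\beta$ at which $P$ satisfies a regular model are isolated, or $P$, $Q$ and $\bar P$ all satisfy it for every $\beta$.*

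*Moreover, let $|g|\le1$, and let $\Phi$ be $\rho$-bounded with $\eta=F(-2B)$. There are $C>0$ and $\nu\in(0,1]$, depending only on $F,B,\rho,\delta$, such that*

$$\|\Phi(Q)\|+\|\Phi(\bar P)\|\le C\|\Phi(P)\|^\nu$$

*for all $\beta\in[-B,B]$ outside a set of length at most $\delta$.*

*Proof.* Symmetry gives $1-r_{0,\beta}=r_{0,-\beta}$. So $\Phi(P)$, $\Phi(Q)$ and $\Phi(\bar P)$ are the values at $\beta$, $0$ and $-\beta$ of one analytic function $f$. This proves the first assertion.

For the second we use propagation of smallness (see Apraiz et al., 2014). If a scalar function $f$ is holomorphic and bounded by one on a given complex neighborhood of $[-2B,2B]$, and $E\subset[-B,B]$ has length at least $\delta$, then

$$\sup_{[-B,B]}|f|\le C_0\big(\sup_E|f|\big)^\nu ,$$

where $C_0$ and $\nu$ depend only on the neighborhood, $B$ and $\delta$. Norming functionals extend this to vector-valued $f$.

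Put $N=\sup_{[-B,B]}\|f\|$. The set where $2C_0\|f\|^\nu<N$ has length less than $\delta$, since otherwise we would have $0<N\le N/2$. Take $C=4C_0$. ∎

We can now bound the bias by observable quantities. Define the misfit and a measure of nondegeneracy, with norms and distances in $L^2(W)$:

$$D=\operatorname{dist}(\mu,H),\qquad \kappa=\inf_{\|v\|=1}\max\{\operatorname{dist}(v,H),\operatorname{dist}(ev,H)\}.$$

**Corollary 4 (misfit bounds bias).** *For every $F$, $R$ and $\delta>0$ there is a function $\omega_1$, tending to zero at zero, with the following property. For every $H$ and every structure with $|g|\le1$ and $|Y_1|\le1$,*

$$\kappa\,\|b\|\le\omega_1(D) \tag{11}$$

*on $R$ outside a set of area at most $\delta$. For symmetric $F$ and $\alpha=0$, (11) holds with $\omega_1(D)=CD^\nu$ on $[-B,B]$ outside a set of length at most $\delta$. Here $C$ and $\nu>0$ depend only on $F$, $B$ and $\delta$.*

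*Proof.* With $\rho=\eta/2$ we have $|\mu_r|\le3/\eta$, so $\frac\eta3\Pi\mu_r$ is $\rho$-bounded. Theorem 3 bounds $\operatorname{dist}(m,H)$ and $\operatorname{dist}(eb,H)$ in terms of $D$. Also $\operatorname{dist}(b,H)\le D+\operatorname{dist}(m,H)$. The definition of $\kappa$ gives (11).

In the symmetric case put $\bar\mu=E(Y_1\mid X=0,W)$ and $v=\mu-\bar\mu$. Then $ev=m-\bar\mu$ and $b=(1-e)v$. Theorem 4 bounds the distances of $m$ and $\bar\mu$ from $H$, and hence those of $v$ and $ev$. Finally $\|b\|\le\|v\|$. ∎

For $W=(S,Z)$ and $H=L^2(S)$, the misfit $D^2=E\operatorname{Var}(\mu\mid S)$ is the mean square IV-sensitivity. Suppose that $\operatorname{Var}(e\mid S)\ge s^2>0$ almost surely. We claim that $\kappa\ge2s/5$.

Indeed, let $\|v\|=1$, let $t$ be the larger of the two distances in the definition of $\kappa$, and put $v_0=E(v\mid S)$. Then $s\|v_0\|\le\operatorname{dist}(ev_0,H)\le2t$. Since $s\le\frac12$, we get $1\le2t/s+t\le5t/(2s)$, as claimed.

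The estimand adjusted for $S$ alone differs from $E\mu$ by $E[\operatorname{Cov}(e,\mu\mid S)/E(e\mid S)]$, which is at most $D/(2\eta)$ in absolute value. Outside the exceptional set, therefore,

$$\big|E\,[E(Y\mid X=1,S)]-EY_1\big|\le\frac{5\,\omega_1(D)}{2s}+\frac{D}{2\eta}. \tag{12}$$

In this sense, small sensitivity to a relevant covariate does imply small bias in nonlinear models. The bound does not depend on the number of hidden confounders or on the way they affect the outcome. There is no conflict with Robins et al. (2003), because the exceptional set may move with the structure. Only its size is controlled.

## 7 A LOOK AT CONTINUOUS TREATMENTS

Now replace (1) by

$$X=\alpha+g(U)+\sigma\epsilon,\qquad\sigma>0,$$

where $g$ is bounded and $\epsilon$ is independent of $U$, with density $f$. Conditioning on $X=x$ weights the units by $f((x-\alpha-g)/\sigma)$.

A density does not tend to one at infinity, and the tangency law can fail. Take normal noise, with $V=g$ uniform on $\{0,1,2,3\}$. The third difference of $\log P_i$ vanishes for all $(\alpha,\sigma)$. Tangency would require the third difference of $P_i$ to vanish too, which is false when $P$ concentrates near one point.

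Pearl's diagnostic nevertheless survives.

**Theorem 5.** *Let $f$ be positive and real-analytic, with each derivative having finitely many zeros, as for the normal, logistic and Student densities. Fix $x$, and let $Y_x$ and a pretreatment covariate $Z$ be square-integrable functions of $U$. For almost every $(\alpha,\sigma)$,*

$$\operatorname{Cov}(Y,Z\mid X=x)=0\ \text{ and }\ E(Z\mid X=x)\ne EZ\quad\Longrightarrow\quad E(Y\mid X=x)=EY_x .$$

*Proof.* Center $Y_x$ and $Z$. Change parameters to $a=(x-\alpha)/\sigma$ and $\beta=-1/\sigma$, and put $G_h=E[h\,f(a+\beta g)]$. If the covariance vanishes on a set of positive measure, analyticity gives

$$G_{Y_xZ}\,G_1=G_{Y_x}G_Z\quad\text{on }\mathbb R^2 .$$

It suffices to show that $G_{Y_x}$ or $G_Z$ vanishes identically. If neither does, let $i,j\ge1$ be the least integers with $E(Y_xg^i)\ne0$ and $E(Zg^j)\ne0$. Divide by $G_1$ and compare the coefficients of $\beta^{i+j}$. For some constant $\lambda$, this gives

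$$f^{(i)}f^{(j)}=\lambda\,f\,f^{(i+j)}. \tag{13}$$

The density and all its derivatives are eventually monotone, so integrability of $f$ forces them to tend to zero at $\pm\infty$. In particular $f'$ has a zero. By Rolle's theorem, $f^{(n+1)}$ has a zero beyond the last zero of $f^{(n)}$ for every $n\ge1$. At the last zero of $f^{(i+j)}$, the right side of (13) therefore vanishes and the left side does not. ∎

## 8 CONCLUSIONS

For a binary treatment with a bounded index and analytic noise of generic location and scale, a regular model that fits the treated also describes the intervention. The observed distribution must lie in the model's tangent space at the interventional one. Instrument sensitivity, regression specification and overidentified proxy equations are three instances of this law. In each, an observable condition turns tangency into identification.

The result adds a reason for Pearl's preference for outcome models. A propensity model places no restriction on $Y_1$, so its fit cannot exclude a hidden common cause. A saturated outcome model cannot do so either, since (8) is then vacuous. A restricted outcome model that fits can.

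The assumption that the noise is not tuned to the rest of the system remains untestable, although it concerns only two numbers, or one for symmetric noise and linear restrictions. The constants in Section 6 depend on $F$, on the range of the index and on $\delta$, and they may be large. Failure to reject a weak specification test is therefore little evidence on its own. We have not treated unbounded hidden indices or preferential selection into the sample. For models that are not quadratic, Theorems 1 and 2 give a necessary and a sufficient condition for a stable fit, and closing the gap between them remains open.
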